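\documentclass[a4paper]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{subsection}
\newtheorem{Theorem}[equation]{Theorem}
\newtheorem{Proposition}[equation]{Proposition}
\newtheorem{Lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[equation]{Definition}
\newtheorem{Notation}[equation]{Notation}
\theoremstyle{remark}
\newtheorem{Remark}[equation]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\acts}{\cdot}
\newcommand{\plhom}{\mathrm{Hom}_{G}^{pl}}
\newcommand{\relu}{\mathsf{ReLU}}

\begin{document}

\title[The piecewise linear Schur lemma]{A winner-takes-all proof of the piecewise linear Schur lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

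\begin{abstract}
Gibson, Tubbenhauer and Williamson showed that a nonzero equivariant piecewise linear map between two simple real representations of a finite group exists exactly when the kernel of the first lies in the kernel of the second. We prove this by writing down the linear pieces of such a map. The construction needs neither interpolation nor averaging over the group. Its only tool is that finitely many proper subspaces cannot cover a real vector space. The same fact gives a short proof of their theorem on permutation representations.
\end{abstract}

\subjclass[2020]{Primary: 20C05; Secondary: 68T07.}
\keywords{Equivariant neural networks, Schur's lemma, piecewise linear maps.}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

An equivariant neural network alternates equivariant linear maps with an activation function such as $\relu(t)=\max(t,0)$. By Schur's lemma the linear maps keep nonisomorphic simple representations apart, but the activation function can mix them. Which simple representations can pass information to which others?

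Gibson, Tubbenhauer and Williamson \cite[Theorem 2H.3]{GTW} answered this with their \emph{piecewise linear Schur lemma}. For simple real representations $L$ and $K$ of a finite group, a nonzero equivariant piecewise linear map $L\to K$ exists if and only if every group element acting trivially on $L$ acts trivially on $K$. The substance of the theorem is the construction of the map, and the purpose of this note is to simplify that construction.

\subsection{What we prove}\label{SS:What}

The whole argument is visible in a small example. Let $\Z/4\Z$ act on $\R^{2}$ by quarter turns, and suppose we want an equivariant map to the sign representation. Rotating the first coordinate gives four linear forms, to which we attach alternating signs:
\begin{gather*}
\begin{array}{c|cccc}
\text{form} & x & y & -x & -y\\
\hline
\text{label} & +1 & -1 & +1 & -1
\end{array}
\end{gather*}
At each point of the plane, call the form with the largest value the \emph{winner}. Returning the label of the winner is an equivariant rule, but it breaks down where two forms tie for first place. So we multiply the label by the winner's \emph{margin} over the runner-up, which vanishes at those ties. The result is the map $(x,y)\mapsto|x|-|y|$.

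We show that the same rule,
\begin{gather*}
f=(\text{margin of the winner})\times(\text{label of the winner}),
\end{gather*}
works for every finite group. The competitors are the translates of a general linear form on $L$, and the labels are the translates of any nonzero vector in $K$.

\subsection{Main contributions}

\begin{enumerate}[label=(\roman*)]

\item We prove the piecewise linear Schur lemma without interpolation or averaging. The map is explicit, and its pieces have no bias terms. See Theorem \ref{T:Schur}.

\item The same formula treats representations that are not simple, and gives uncountably many linearly independent maps. This supplies a proof of \cite[Proposition 2H.5]{GTW}, which is sketched there in an example. See Proposition \ref{P:Many}.

\item We give a short proof of the other general theorem of \cite{GTW}, that a componentwise activation function which is not odd requires a permutation representation. See Theorem \ref{T:Perm}.

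\end{enumerate}

No result from the papers discussed next is used in the proofs.

\subsection{Related work}

The proof in \cite{GTW} uses Clifford theory for necessity. For sufficiency it chooses a free orbit, interpolates a delta function on that orbit by a piecewise linear function $\varphi$, shows that the translates of $\varphi$ span a regular representation, and finds $K$ inside it. The simplest version we know is the outline given by Aiello \cite[after Theorem 2.1]{Ai}, who extends the theorem to compact groups and also dispenses with Clifford theory. After dividing out the kernel it has three steps: choose a free orbit, interpolate, and form the average $\sum_{g}\varphi(g^{-1}\acts x)\,g\acts w$. Both accounts leave the construction of $\varphi$ to the reader. Shayestehfar \cite[Theorem 2.6]{Sh} carries out the same three steps for polynomial maps, using Lagrange interpolation and allowing representations that are not simple.

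We keep the first step, applied to the dual space, and drop the other two. In an average the terms may cancel, and $\varphi$ is there to prevent this. Our map has a single term at each point, so nothing can cancel. It is defined by its linear pieces, so no closure properties of piecewise linear maps are needed either.

The ingredients have precedents. The region where a given form wins is a classical Dirichlet fundamental domain. Selecting a group element by optimizing a score is known in machine learning as canonicalization \cite{KMZBR}, and its discontinuities are repaired by weighted averages in \cite{DLS}. For the sign representation of the symmetric group, our map specializes to an antisymmetric function used in \cite{DLM}; see Section \ref{SS:Symmetric}. We have not seen the rule above used to prove the kernel criterion.

Theorem \ref{T:Perm} belongs to a line of work that includes \cite{WS} and \cite{GBEK}, and it is known for continuous activation functions \cite[Corollary 1]{PDLS}. The idea behind our proof, that the group permutes the hyperplanes along which an equivariant map bends, appears in \cite[Lemma 2.4]{Ai}; see also \cite{AO} for shallow $\relu$ networks.

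\section{Equivariant piecewise linear maps}

\subsection{Representations and piecewise linear maps}

\begin{Notation}
Throughout, $G$ is a finite group, and representations are real and finite dimensional. We write $\rho_{V}$ for the action map of a representation $V$. A representation is \emph{simple} if it is nonzero and has no subrepresentations besides $0$ and itself. It is equivalent to a \emph{permutation representation} precisely when it has a basis that $G$ permutes.
\end{Notation}

\begin{Definition}\label{D:PL}
A map $f\colon V\to W$ is \emph{piecewise linear} if $V$ is covered by finitely many closed convex polyhedra on each of which $f$ is affine. The vector space of $G$-equivariant piecewise linear maps is denoted by $\plhom(V,W)$.
\end{Definition}

In \cite{GTW} the polyhedra must have nonempty interior. This gives the same maps: the polyhedra without interior are nowhere dense, so the union of the others is closed and dense, and thus equals $V$.

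Our one tool is the following standard fact.

\begin{Lemma}\label{L:Avoid}
The space $\R^{n}$ is not a finite union of proper affine subspaces.
\end{Lemma}

\begin{proof}
Each of the subspaces lies in the zero set of a nonzero polynomial of degree at most one. The product of these polynomials is nonzero, so it does not vanish on all of $\R^{n}$.
\end{proof}

\subsection{The piecewise linear Schur lemma}

Here is the main theorem, \cite[Theorem 2H.3]{GTW}.

\begin{Theorem}[\textbf{The kernel criterion}]\label{T:Schur}
For simple $G$-representations $L$ and $K$ we have
\begin{gather*}
\plhom(L,K)\neq 0
\quad\Longleftrightarrow\quad
\ker(\rho_{L})\subset\ker(\rho_{K}).
\end{gather*}
\end{Theorem}

\begin{proof}
\textit{$\Rightarrow$.} The values of a nonzero equivariant map are fixed by $\ker(\rho_{L})$. They span a nonzero subrepresentation, which must be $K$.

\textit{$\Leftarrow$.} Dividing by $\ker(\rho_{L})$, we may assume that $G$ acts faithfully on $L$. We may also assume $G\neq 1$, since otherwise any nonzero linear map will do. For each $g\neq 1$, the linear forms on $L$ fixed by $g$ make up a proper subspace of $L^{\ast}$. By Lemma \ref{L:Avoid} some form $\ell$ lies in none of these, so its translates $\ell_{g}(x)=\ell(g^{-1}\acts x)$ are pairwise distinct.

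Fix $0\neq w\in K$. Given $x\in L$, list the elements of $G$ as $g,h,\dots$ so that $\ell_{g}(x)\geq\ell_{h}(x)\geq\cdots$, and put
\begin{gather}\label{Eq:Map}
f(x)=\big(\ell_{g}(x)-\ell_{h}(x)\big)\,g\acts w.
\end{gather}
This does not depend on how ties are broken: the scalar is the difference of the two largest values, and $g$ is unique unless that difference is zero.

Each ordering of $G$ is valid on a closed polyhedral cone, on which \eqref{Eq:Map} is linear, so $f$ is piecewise linear. For $a\in G$ we have $\ell_{ag}(a\acts x)=\ell_{g}(x)$. Hence $ag,ah,\dots$ is a valid list for $a\acts x$ with the same values, and $f(a\acts x)=a\acts f(x)$. Finally, $f(x)\neq 0$ for every $x$ outside the hyperplanes $\{\ell_{g}=\ell_{h}\}$, $g\neq h$, and such $x$ exist by Lemma \ref{L:Avoid}.
\end{proof}

\begin{Remark}
Some input like Lemma \ref{L:Avoid} is unavoidable, because the criterion fails over finite fields even if all maps are allowed. For example, $\mathrm{GL}_{2}(\F_{3})$ acts faithfully on $\F_{3}^{2}$, but every vector is fixed by an element of determinant $-1$. So every equivariant map to the determinant representation is zero.
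\end{Remark}

The construction did not use simplicity, and the margin can be passed through an activation function. This gives the following complement, in which $W^{N}$ denotes the space of vectors fixed by $N$.

\begin{Proposition}\label{P:Many}
Let $V\neq 0$ and $W$ be $G$-representations, and let $N=\ker(\rho_{V})$. If $W^{N}=0$, then $\plhom(V,W)=0$. Otherwise $\plhom(V,W)$ contains uncountably many linearly independent maps, none of them affine.
\end{Proposition}

\begin{proof}
Equivariant maps take values in $W^{N}$, which proves the first claim. Since $N$ is normal, $W^{N}$ is a representation of $G/N$. For the second claim we may therefore assume $N=1$ and fix $0\neq w\in W$.

If $G\neq 1$, choose $\ell$ as above and write \eqref{Eq:Map} as $f(x)=m(x)\,g\acts w$, so that $m$ is the margin. If $G=1$, let $m$ be any nonzero linear form and let $g=1$. For $c>0$ put
\begin{gather*}
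f_{c}(x)=\relu\big(m(x)-c\big)\,g\acts w.
\end{gather*}
This is well defined and equivariant for the same reasons as $f$. It is affine on the pieces obtained by cutting each cone along $m=c$. Choose $x$ with $m(x)=1$, and let $g$ be its winner. Then $f_{c}(tx)=\relu(t-c)\,g\acts w$ for $t>0$, and this function of $t$ fails to be differentiable exactly at $t=c$. Hence no nontrivial linear combination of the $f_{c}$ is affine, and in particular none is zero.
\end{proof}

The assumption $V\neq 0$ is needed, since $\plhom(0,W)\cong W^{G}$.

\subsection{Activation functions and permutation representations}

Let $\sigma\colon\R\to\R$ be piecewise linear, and let $B=\{b_{1},\dots,b_{n}\}$ be a basis of $V$. We write $x_{i}$ for the coordinates of $x\in V$, and put $\sigma_{B}(x)=\sum_{i}\sigma(x_{i})b_{i}$. The following is \cite[Theorem 2E.7]{GTW}.

\begin{Theorem}[\textbf{Activations force permutations}]\label{T:Perm}
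Suppose that $\sigma$ is neither affine nor odd. A $G$-representation $V$ has a basis $B$ for which $\sigma_{B}$ is equivariant if and only if it is equivalent to a permutation representation.
\end{Theorem}

\begin{proof}
\textit{$\Leftarrow$.} Take for $B$ a basis that $G$ permutes.

\textit{$\Rightarrow$.} The set $S$ of points where $\sigma$ is not differentiable is finite and nonempty. The map $\sigma_{B}$ fails to be differentiable exactly on the hyperplanes $\{x_{i}=s\}$ with $s\in S$. By equivariance $G$ preserves their union. By Lemma \ref{L:Avoid} a hyperplane contained in this union is one of its members, so $G$ permutes them. It therefore permutes the parallel hyperplanes $\{x_{i}=0\}$, and hence the axes $\R b_{i}$.

Suppose $g\acts b_{i}=\lambda b_{i}$. Then $\lambda=\pm 1$ because $g$ has finite order, and $(g\acts x)_{i}=\lambda x_{i}$ because $g$ permutes the axes. The $i$th coordinate of $\sigma_{B}(g\acts x)=g\acts\sigma_{B}(x)$ now reads $\sigma(\lambda x_{i})=\lambda\sigma(x_{i})$. As $\sigma$ is not odd, $\lambda=1$.

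Thus the stabilizer of an axis fixes it pointwise, and so each orbit $G\acts b_{i}$ meets each axis at most once. Choose one $b_{i}$ from each orbit of axes. The translates of these vectors consist of exactly one nonzero vector on every axis, so they form a basis that $G$ permutes.
\end{proof}

\begin{Remark}
In \cite{GTW} the function $\sigma$ is assumed to be nonlinear, and this has to be read as ``not affine''. Indeed, let $\sigma(t)=t+1$, let $\Z/2\Z$ act on $\R^{3}$ by $\mathrm{diag}(1,-1,-1)$, and take $B=\{e_{1}-e_{2}-e_{3},e_{2},e_{3}\}$. Then $\sigma_{B}(x)=x+e_{1}$ is equivariant. But the generator has trace $-1$, which is impossible in a permutation representation.
\end{Remark}

\section{Examples: cyclic and symmetric groups}

We finish by computing \eqref{Eq:Map} in two families.

\subsection{Cyclic groups}

Let $n\geq 3$ and $\theta=2\pi/n$. Let a generator $a$ of $\Z/n\Z$ act on $L=\C$ by multiplication by $e^{i\theta}$, and take $\ell(z)=\mathrm{Re}(z)$. Then
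\begin{gather*}
\ell_{a^{j}}(re^{i\alpha})=r\cos(\alpha-j\theta).
\end{gather*}
So $a^{j}$ wins on the sector of angle $\theta$ centered on the ray through $e^{ij\theta}$, and the runner-up is $a^{j+1}$ or $a^{j-1}$. For $z=x+iy$ in the sector where the identity wins, we get
\begin{gather*}
f(a^{j}\acts z)=\big((1-\cos\theta)\,x-\sin\theta\,|y|\big)\,a^{j}\acts w.
\end{gather*}
This one formula gives a nonzero equivariant map from $L$ to every simple representation. For $n=4$ and $w=1$, it is $|x|-|y|$ for the sign representation, as in Section \ref{SS:What}, and $\big||x|-|y|\big|$ for the trivial one. In this sense \eqref{Eq:Map} extends the pizza slice pictures of \cite{GTW} from the plane to all representations.

\subsection{Symmetric groups}\label{SS:Symmetric}

Let $n\geq 2$, let $S_{n}$ permute the coordinates of $\R^{n}$, and take $\ell(x)=\sum_{i}i\,x_{i}$. If $x_{1}\leq\dots\leq x_{n}$, then for every permutation $\pi$ summation by parts gives
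\begin{gather*}
\sum_{i}i\,x_{i}-\sum_{i}\pi(i)\,x_{i}
=\sum_{k=1}^{n-1}(x_{k+1}-x_{k})\sum_{i>k}\big(i-\pi(i)\big).
\end{gather*}
The inner sums are nonnegative integers, and they all vanish only for $\pi=1$. The transposition $(k,k+1)$ gives exactly $x_{k+1}-x_{k}$. Hence the winner is a sorting permutation, and the margin is the smallest gap between coordinates:
\begin{gather*}
f(x)=\Big(\min_{i<j}|x_{i}-x_{j}|\Big)\,g\acts w,
\qquad\text{where $g^{-1}\acts x$ is weakly increasing.}
\end{gather*}
Restricting to $\sum_{i}x_{i}=0$ gives a nonzero equivariant map from the standard representation to every simple representation of $S_{n}$. For the sign representation it is the signed smallest gap used in \cite{DLM}.

\end{document}
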